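\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\grpK}{\mathbf{K}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\algA}{\mathbb{A}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\td}{\mathrm{d}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{When Must an Observer Drift?\\ Second Order Kinematic Systems on Matrix Lie Groups\\ with Partial or No Configuration Output}
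\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer for second order kinematics on a matrix Lie group cannot correct a velocity error that its output does not see, and such an error normally accumulates as drift.
This paper determines when a suitable motion prevents the drift for all time.
For any smooth configuration output, the unseen velocity errors form an ideal $\fn$ of the Lie algebra.
On the identity component of a real algebraic group, some observer with the internal model property is Lyapunov stable along some bounded motion if and only if a maximal compact subgroup fixes no nonzero vector of $\fn$.
The motion can then be periodic if and only if $\fn$ is solvable.
When there is no output, the criterion holds on every connected matrix Lie group.
If the group also has a compact Levi factor, as $\SO(3)$ and $\SE(3)$ do, the criterion is equivalent to a much stronger property: for any ball of initial velocities, however large, an arbitrarily small acceleration input makes all the resulting trajectories stable at once.
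\end{abstract}

\section{Introduction}

Many vehicles measure their acceleration but only part of their configuration, and must obtain the rest by dead reckoning.
Ng, van Goor, Hamel and Mahony \cite{Ng20} showed that the second order kinematics $\dot P=PV$, $\dot V=W$ on a matrix Lie group $\grpG$ become equivariant under the tangent group \cite{Brockett72} once a virtual velocity input is added.
They obtained a locally convergent observer from a measurement of all of $P$, and left general outputs to future work.
The tangent group is now used to model biases in inertial navigation \cite{Fornasier25}.
Observers for biased kinematics with partial outputs are given in \cite{Khosravian15,Melis26}, under conditions that make the state observable.
Without such conditions, stability rests on the uncorrected model.
A synchronous model \cite{Lageman10} has constant error, but exists only if the accessibility algebra is finite dimensional \cite{vanGoor25}.
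In the simplest case $\grpG=\R^n$, the uncorrected model is a double integrator and is unstable for every input.

On a non-commutative group the motion itself can cancel errors.
Rotating inertial platforms use periodic schedules to average sensor biases \cite{Yuan12}.
The same idea is highly developed in quantum control, through Eulerian cycles \cite{Viola03}, concatenated sequences \cite{Khodjasteh05,Khodjasteh10}, composite pulses \cite{Brown04} and self-correcting words \cite{Bouland21}.
Ensemble control steers a continuum of systems with one input \cite{Li09,Beauchard10}, and chirped pulses achieve population transfer with bounded amplitude \cite{Robin22,Liang25}.
These works mainly concern the error at the end of a sequence, whereas an observer must keep its error small at every instant.
Infinite sequences generated by substitutions have been studied for their ergodic properties \cite{Pilatowsky25}.
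None of these works identifies the groups and outputs for which stable estimation is possible.

This paper gives that classification and then removes the assumption of small errors for the rigid body groups.
Let $\fn$ be the ideal of velocity errors that no motion reveals, and let $\fn^\grpK$ be the vectors of $\fn$ fixed by a maximal compact subgroup $\grpK$.
For algebraic groups and observers with the internal model property, Theorem~\ref{th:main} shows that exactly one of three cases occurs.
\begin{enumerate}
\item If $\fn^\grpK\neq0$, every observer is unstable along every bounded motion.
\item If $\fn^\grpK=0$ and $\fn$ is solvable, there is a stable observer along a periodic motion.
\item If $\fn^\grpK=0$ and $\fn$ is not solvable, there is a stable observer along a bounded motion, but along no motion with periodic velocity.
\end{enumerate}
Stability here is local and tolerates small summable disturbances.
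For example, dead reckoning can be made stable on the homography group $\SL(3)$, but not on $\SL(2)$ or $\SE(2)$.
Theorem~\ref{th:weak} treats groups with a compact Levi factor and no output.
Under the same criterion, the velocity uncertainty may be any given ball and the acceleration bound any positive number, so the input need not dominate the error.
The main tool for both theorems turns infinitesimal rigidity of a group representation, in the sense of Weil \cite{Weil64}, into a substitution rule for manoeuvres that attracts every nearby faulty implementation.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} poses the problem.
Section~\ref{sec:obstruction} proves the impossibility results.
Section~\ref{sec:words} constructs the sequences of manoeuvres, and Section~\ref{sec:observer} gives the observer and the classification.
Section~\ref{sec:weak} deals with large errors and weak inputs.
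Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}, and the appendix states the results taken from the literature.

\section{Preliminaries and Notation}
\label{sec:prelim}

Let $\grpG\subset\mathbf{GL}(N,\R)$ be a closed connected subgroup with Lie algebra $\fg$.
We call $\grpG$ \emph{algebraic} if it is the identity component of a real algebraic group.
Let $\grpK$ be a maximal compact subgroup, with Lie algebra $\fk$.
It is connected and unique up to conjugacy, and we choose coordinates so that $\grpK\subset\SO(N)$.
The Frobenius norm $|\cdot|$ is then invariant under multiplication by $\grpK$.
A dagger denotes the Moore--Penrose inverse, and $C$ denotes a constant that may change between lines.

For an ideal $\fn\subset\fg$, write $\fn_\Cx$ for its complexification and
\[
\fn^\grpK=\{b\in\fn \mid \Ad_kb=b \text{ for all } k\in\grpK\}.
\]
The Haar mean of $\Ad_k|_\fn$ is the projector onto $\fn^\grpK$, and $\fn=\fn^\grpK\oplus[\fk,\fn]$.
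Let $\algA$ be the real span of the operators $\Ad_k|_\fn$.
This algebra is closed under transposition, so the Moore--Penrose inverse of a matrix over $\algA$ is again a matrix over $\algA$.

Let $\calA$ be a finite alphabet with a map $\rho:\calA\to\grpK$.
Words are formed by concatenation only.
There are no inverse letters, since a faulty manoeuvre cannot be undone exactly.
Extend $\rho$ multiplicatively and put $R_u=\Ad_{\rho(u)}|_\fn$.
For $e=(e_a)\in\fn_\Cx^\calA$, define the faulty value $x_e(u)$ of a word by
\[
x_e(a)=\exp(e_a)\rho(a),\qquad x_e(uv)=x_e(u)x_e(v).
\]
For a fixed word and small $e$, the Baker--Campbell--Hausdorff (BCH) formula gives
\begin{equation}\label{eq:fox}
x_e(u)=\exp\big(D_ue+O(|e|^2)\big)\rho(u),\qquad D_ae=e_a,\quad D_{uv}=D_u+R_uD_v,
\end{equation}
with the exponent in $\fn_\Cx$.
Each $D_u$ is a row over $\algA$.
Define
\[
\partial:\fn\to\fn^\calA,\quad(\partial c)_a=c-R_ac,\qquad \Pi=I-\partial\partial^\dagger .
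\]
Then $D_u\partial c=c-R_uc$.
The errors in $\im\partial$ are the infinitesimal changes of frame, and $\Pi$ projects onto their orthogonal complement.

\section{Problem Formulation}
\label{sec:problem}

The system is
\begin{equation}\label{eq:system}
\dot P=PV,\qquad \dot V=W,\qquad y=h(P),
\end{equation}
with state $(P,V)\in\grpG\times\fg$, measured acceleration $W$, and any smooth output $h:\grpG\to\R^p$.
Manifold-valued outputs are included by embedding, and a constant $h$ means that there is no output.
A \emph{motion} is a solution on $[0,\infty)$ with $W$ continuous.
It is \emph{bounded} if $P$ stays in a compact subset of $\grpG$ and $V$, $W$ are bounded.

The errors of an estimate $(\hat P,\hat V)$ are $\tilde A=\hat PP^{-1}$ and $\tilde V=\hat V-V$.
The group error of \cite{Ng20} with origin $(I,0)$ is $(\tilde A,-\Ad_{\hat P}\tilde V)$, so both errors define the same stability along a bounded motion.
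If the estimate is itself a solution of \eqref{eq:system} with input $W$, then $\tilde V$ is a constant $b$ and
\begin{equation}\label{eq:Psi}
\tilde A(t)=\tilde A(0)\Psi_t(b),\qquad \dot\Psi_t(b)=\Psi_t(b)\Ad_{P(t)}b,\quad\Psi_0(b)=I .
\end{equation}

An \emph{observer} is any causal rule that produces an estimate from an initial estimate and the signals $W$ and $y$, and has the \emph{internal model property}:
if the solution of \eqref{eq:system} from the initial estimate reproduces $y$, then the estimate equals that solution.
This includes every design whose innovation vanishes with the output error.
An observer is \emph{stable along a motion} if $\sup_{t\ge0}(|\tilde A(t)-I|+|\tilde V(t)|)$ tends to zero with the initial error.

The closed subgroup $\mathbf{H}=\{A\in\grpG\mid h(AP)=h(P)\text{ for all }P\}$ has Lie algebra
\[
\fh=\{x\in\fg\mid \tD h(P)[xP]=0\text{ for all }P\in\grpG\}.
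\]
The \emph{hidden ideal} of the output is the largest ideal of $\fg$ in $\fh$,
\[
\fn=\{b\in\fg\mid\Ad_Pb\in\fh\text{ for all }P\in\grpG\}.
\]
The full measurement of \cite{Ng20} has $\fn=0$, and a constant output has $\fn=\fg$.

\begin{lemma}\label{lem:necessary}
If an observer is stable along a motion, then $\sup_t|\Psi_t(b)-I|\to0$ as $b\to0$ in $\fn$.
\end{lemma}

\begin{proof}
For $b\in\fn$, equation \eqref{eq:Psi} keeps $\Psi_t(b)$ in $\mathbf{H}$.
The solution from $(P(0),V(0)+b)$ therefore reproduces $y$.
An observer started there follows it and has error $\tilde A(t)=\Psi_t(b)$.
\end{proof}

\begin{remark}
With the virtual input of \cite{Ng20} the kinematics read $\dot P=P(V+U_1)$, $\dot V=U_2$, and \eqref{eq:Psi} is unchanged.
The case $U_2=0$ describes a velocity sensor with reading $U_1$ and constant bias $-V$, so the bounds on $\Psi_t$ below also describe drift due to bias.
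\end{remark}

\section{Obstructions to Stability}
\label{sec:obstruction}

\subsection{Fixed directions}

The first obstruction uses the link between $\grpK$-fixed vectors and invariant cones, due to Kostant and Vinberg \cite{Vinberg80}.

\begin{lemma}\label{lem:cone}
Suppose that $\fn^\grpK\ne0$, and that $\grpG$ is algebraic or $\fn=\fg$.
Then no observer is stable along any bounded motion.
\end{lemma}

\begin{proof}
We first find $b\in\fn$ and a linear functional $\lambda$ on $\fg$ with
\begin{equation}\label{eq:positive}
\lambda(\Ad_Pb)>0\quad\text{for all }P\in\grpG.
\end{equation}
If $\grpG$ is algebraic, write $\grpG=\mathbf{T}\grpK$ as in Lemma~\ref{lem:TK}.
Take $0\ne b\in\fn^\grpK$ and let $\mathfrak m$ be the span of $\Ad_\grpG b$.
The group $\mathbf{T}$ acts triangularly on $\mathfrak m$, so there is a nonzero functional $\lambda$ on $\mathfrak m$ with $\lambda\circ\Ad_A=\chi(A)\lambda$ for $A\in\mathbf{T}$.
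Since $\mathbf{T}$ is connected, $\chi>0$.
For $k\in\grpK$ one has $\lambda(\Ad_{Ak}b)=\chi(A)\lambda(b)$, and $\lambda(b)\neq0$ because the orbit spans $\mathfrak m$.
Choosing the sign of $\lambda$ and extending it to $\fg$ gives \eqref{eq:positive}.
Now let $\fn=\fg$.
If $\fg=[\fg,\fg]$, then $\grpG$ is algebraic by Lemma~\ref{lem:TK}.
Otherwise a nonzero $\lambda$ vanishing on $[\fg,\fg]$ is $\Ad$-invariant, and any $b$ with $\lambda(b)=1$ will do.

Along a bounded motion, $\lambda(\Ad_Pb)\ge c>0$ and $|\Ad_Pb|\le C$.
For $s>0$, the logarithm $x=\log\Psi_t(sb)$ satisfies $\dot x=s\Ad_Pb+O(s|x|)$.
Hence there is $r>0$, independent of $s$, such that $\lambda(\dot x)\ge sc/2$ while $|x|\le r$.
Thus $|x|$ reaches $r$ for every $s>0$, and Lemma~\ref{lem:necessary} applies.
\end{proof}

\subsection{Periodic motions}

\begin{lemma}\label{lem:noperiodic}
If $\fn$ is not solvable, then no observer is stable along any motion with periodic velocity.
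\end{lemma}

\begin{proof}
Let $T$ be the period and let $M(b)=X(T)$, where $\dot X=X(V+b)$ and $X(0)=I$.
The matrices $S_j=M(b)^jM(0)^{-j}$ equal $P(0)^{-1}\Psi_{jT}(b)P(0)$.
If an observer is stable, then $|S_j-I|\le1/2$ for all $j$ and all small $b\in\fn$.
A limit point $S$ of their Ces\`aro means is invertible.
It satisfies $M(b)SM(0)^{-1}=S$, because $M(b)S_jM(0)^{-1}=S_{j+1}$.
So the characteristic polynomial of $M(b)$ is constant for small $b\in\fn$.
As $M$ is entire, it is constant on $\fn_\Cx$.

Since $\fn$ is not solvable, $\fn_\Cx$ contains a copy of $\mathfrak{sl}(2,\Cx)$.
It therefore contains a diagonalisable matrix $J$ with integer eigenvalues, the largest of which is $\mu>0$.
Let $E$ be the spectral projector for $\mu$, and put $B=J-\mu I$.
Then
\[
e^{-s\mu T}M(sJ)=\sum_{m\ge0}\int_{0<t_1<\dots<t_m<T}e^{t_1sB}V(t_1)e^{(t_2-t_1)sB}\cdots V(t_m)e^{(T-t_m)sB}\,\td t .
\]
The exponentials are uniformly bounded for $s\ge0$ and tend to $E$ as $s\to+\infty$.
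By dominated convergence the sum tends to $Y(T)$, where $\dot Y=YEVE$ and $Y(0)=E$.
This matrix restricts to an invertible map of $\im E$, so it has a nonzero eigenvalue.
The spectral radius of $M(sJ)$ therefore tends to infinity, a contradiction.
\end{proof}

\section{Drift-Free Words}
\label{sec:words}

An infinite word $w=w_1w_2\cdots$ is \emph{drift-free} for $\fn$ if there are $r,C>0$ such that
\begin{equation}\label{eq:driftfree}
|x_e(u)-\rho(u)|\le C|e|
\end{equation}
for every prefix $u$ of $w$ and every $e\in\fn_\Cx^\calA$ with $|e|\le r$.
The errors $e_a$ are arbitrary, but each letter has the same error whenever it is used.

\subsection{Contracting substitutions}

A substitution $\sigma$ replaces each letter by a nonempty word.
Let $D_\sigma$ be the matrix over $\algA$ with rows $D_{\sigma(a)}$.
We call $\sigma$ \emph{contracting} if
\begin{itemize}
\item $\rho(\sigma(a))=\rho(a)$ for every letter $a$;
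\item for some letter $a_0$, the word $\sigma(a_0)$ begins with $a_0$ and has length at least two;
\item $\Pi D_\sigma$ has spectral radius less than one.
\end{itemize}
The words $\sigma^m(a_0)$ are then prefixes of one infinite word, the \emph{fixed word} of $\sigma$.

\begin{lemma}\label{lem:word}
The fixed word of a contracting substitution is drift-free.
\end{lemma}

\begin{proof}
One has $D_{\sigma^m}=D_\sigma^m$ and $D_\sigma\partial=\partial$, so $\Pi D_{\sigma^m}=(\Pi D_\sigma)^m$.
Replacing $\sigma$ by a power, we may assume that $\Pi D_\sigma$ has operator norm at most $1/4$.
Given $e$, put $c=\partial^\dagger D_\sigma e$.
By \eqref{eq:fox},
\[
\exp(-c)\,x_e(\sigma(a))\exp(c)=x_{e'}(a),\qquad e'=D_\sigma e-\partial c+O(|e|^2)=\Pi D_\sigma e+O(|e|^2),
\]
with $e'\in\fn_\Cx^\calA$.
Hence there is $r>0$ such that
\begin{equation}\label{eq:half}
|e|\le r\quad\Longrightarrow\quad|e'|\le\tfrac12|e|,\quad|c|\le C|e|.
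\end{equation}

Iteration gives errors $e^{(m)}$ and frame changes $c_m$, both of size $O(2^{-m}|e|)$, with
\[
x_e(\sigma^m(a))=S_m\,x_{e^{(m)}}(a)\,S_m^{-1},\qquad S_m=\exp(c_0)\cdots\exp(c_{m-1}).
\]
The $S_m$ converge to an invertible $S$, with $|S^{-1}S_m-I|\le C2^{-m}|e|$.
Therefore
\begin{equation}\label{eq:blocks}
|S^{-1}x_e(\sigma^m(a))S-\rho(a)|\le C2^{-m}|e| .
\end{equation}

Let $L$ be the largest length of a word $\sigma(a)$.
A prefix of $\sigma^{m+1}(a)$ consists of at most $L$ blocks $\sigma^m(\cdot)$ followed by a prefix of another such block.
By induction, every prefix $u$ of the fixed word is a concatenation with at most $L$ blocks of each level $m$.
Since the values of $\rho$ are orthogonal, \eqref{eq:blocks} gives
\[
|S^{-1}x_e(u)S-\rho(u)|\le\prod_{m\ge0}(1+C2^{-m}|e|)^L-1=O(|e|).
\]
Together with $S^{\pm1}=I+O(|e|)$, this proves \eqref{eq:driftfree}.
\end{proof}

\subsection{Existence of a contracting substitution}

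A word can use each manoeuvre only a non-negative whole number of times.
The next lemma shows that this restriction costs arbitrarily little.

\begin{lemma}\label{lem:dense}
Suppose that $\fn^\grpK=0$ and that the values $\rho(u)$ are dense in $\grpK$.
For every $\eta>0$ there are words $u_1,\dots,u_q$ such that every element of $\algA$ is within $\eta$ of a sum $\sum_im_iR_{u_i}$ with integers $m_i\ge0$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the closure of the set of all finite sums of operators $R_u$.
It is closed under addition and contains every $\Ad_k|_\fn$.
A linear functional that is non-negative on these operators has Haar mean zero, and so vanishes on $\algA$.
Hence they generate $\algA$ as a convex cone.
For any one of them, say $R$, there is thus a finite relation $R+\sum_ic_iR_i=0$ with $c_i\ge0$ and $R_i=\Ad_{k_i}|_\fn$.
By Dirichlet's theorem there are integers $l\ge1$ and $m_i\ge0$ with all $|lc_i-m_i|$ as small as desired.
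Then $(l-1)R+\sum_im_iR_i$ approximates $-R$.

It follows that $\Sigma$ is a closed subgroup of $\algA$, so its identity component is a linear subspace.
This subspace contains the connected set $\{\Ad_k|_\fn-I\}$, and hence its mean $-I$.
Therefore $\Sigma=\algA$.

Let $d=\dim\algA$.
By approximating a short basis and its negative, choose $2d$ finite sums of operators $R_u$ that have norm below $\eta/(2d)$ and generate $\algA$ as a convex cone.
Write any element of $\algA$ as a non-negative combination of these and round the coefficients down.
\end{proof}

\begin{lemma}\label{lem:exists}
If $\fn^\grpK=0$, then there is a contracting substitution on some finite alphabet.
\end{lemma}

\begin{proof}
A finite cover of $\grpK$ is a product of simply connected simple groups $\grpK_i$ and a torus.
Take $\Gamma_i\subset\grpK_i$ from Lemma~\ref{lem:rigid}, and put $\Gamma'=\prod_i\Gamma_i$ and $\Gamma=\Gamma'\times\mathbb{Z}$.
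Sending $1\in\mathbb{Z}$ to a topological generator $z$ of the torus gives a homomorphism $\Gamma\to\grpK$ with dense image.
The inflation--restriction sequence gives $H^1(\Gamma',\fn)=0$, and then identifies $H^1(\Gamma,\fn)$ with the cokernel of $\Ad_z-I$ on $\fn^{\Gamma'}$.
The kernel of this map is $\fn^\grpK=0$, so $H^1(\Gamma,\fn)=0$.

Let $\calA$ be a finite symmetric generating set of $\Gamma$, with $\rho$ given by this homomorphism.
Call a word a \emph{relator} if it is trivial in $\Gamma$.
For each word $u$, choose a nonempty word $\bar u$ such that $u\bar u$ is a relator.
Suppose that $D_ve=0$ for all relators $v$.
If $u$ and $u'$ agree in $\Gamma$, then $D_ue=-R_uD_{\bar u}e=D_{u'}e$.
So $u\mapsto D_ue$ is a cocycle on $\Gamma$, hence a coboundary, and $e\in\im\partial$.
Conversely, $D_v\partial=0$ for every relator.
We may therefore fix finitely many relators $v_j$ such that $Q=\sum_jD_{v_j}^\top D_{v_j}$ has kernel $\im\partial$.
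Then $\Pi=Q^\dagger Q$, and every row $D$ over $\algA$ with $D\partial=0$ satisfies
\begin{equation}\label{eq:rows}
D=D\Pi=\sum_j\alpha_jD_{v_j},\qquad\alpha_j=DQ^\dagger D_{v_j}^\top\in\algA .
\end{equation}

Given $\eta>0$, take the words $u_i$ of Lemma~\ref{lem:dense}.
For integers $m_{ij}\ge0$, form the relator
\[
\ell=\prod_i\Big(u_i\,\Big(\prod_jv_j^{m_{ij}}\Big)\,\bar u_i\Big),\qquad
D_\ell=D_0+\sum_j\Big(\sum_im_{ij}R_{u_i}\Big)D_{v_j},
\]
where $D_0=\sum_iD_{u_i\bar u_i}$ does not depend on the $m_{ij}$.
Let $\Pi_a$ be row $a$ of $\Pi$.
Apply \eqref{eq:rows} to $D=-R_a^{-1}\Pi_a-D_0$, and choose the $m_{ij}$ to approximate each $\alpha_j$ within $\eta$.
This gives a relator $\ell_a$ with $D_{\ell_a}=-R_a^{-1}\Pi_a+O(\eta)$, where the constant depends only on the $v_j$.
The substitution $\sigma(a)=a\ell_a$ has $D_\sigma=I-\Pi+O(\eta)$.
Thus $\Pi D_\sigma=O(\eta)$, and $\sigma$ is contracting for small $\eta$.
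\end{proof}

\subsection{Periodic words}

\begin{lemma}\label{lem:periodic}
If $\fn^\grpK=0$ and $\fn$ is solvable, then there is a nonempty word $v$ on some finite alphabet with $x_e(v)=I$ for all $e$.
In particular, $vvv\cdots$ is drift-free.
\end{lemma}

\begin{proof}
Let $\fr$ be the radical of $\fg$.
Then $\fn=[\fk,\fn]\subset[\fg,\fr]$ consists of nilpotent matrices (Lemma~\ref{lem:TK}).
Let $\fn=\fn_1\supset\fn_2\supset\cdots$ be its lower central series.
The groups $\mathbf{N}_l=\exp\fn_l$ are normal in $\grpG$, and $\mathbf{N}_1$ acts trivially on $\mathbf{N}_l/\mathbf{N}_{l+1}\cong\fn_l/\fn_{l+1}$.
By Lemma~\ref{lem:averaging} and a translation in $\grpK$, there are $k_1,\dots,k_m\in\grpK$, $m\ge1$, with $I+\sum_i\Ad_{k_i}=0$ on $\fn$.
Take letters $a_i$, $\bar a_i$ with values $k_i$, $k_i^{-1}$.

We claim that for each $l$ there are words $u_i$ with $x_e(a_iu_i)\in\mathbf{N}_l$ for all $i$ and all real $e$.
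For $l=1$ take $u_i=\bar a_i$.
Given such words for $l$, let $\zeta_i\in\fn_l/\fn_{l+1}$ be the class of $x_e(a_iu_i)$.
Put $z=\prod_ia_iu_i$ and $\zeta=\sum_i\zeta_i$.
The value of $a_izu_i$ lies in $\mathbf{N}_l$ and has class $\Ad_{k_i}\zeta+\zeta_i$.
The product of these $m$ words, in any order, has class $(I+\sum_i\Ad_{k_i})\zeta=0$.
Putting the $i$th factor first gives a word $a_iu_i'$ with value in $\mathbf{N}_{l+1}$, which proves the claim.
For large $l$ the group $\mathbf{N}_l$ is trivial, and we take $v=a_1u_1$.
The identity $x_e(v)=I$ extends to complex $e$ by analyticity.
\end{proof}

\section{Observer Design}
\label{sec:observer}

\subsection{Choice of motion}

Each manoeuvre will start with a loop that reveals every error outside $\calZ=\fh\times\fn$.
A \emph{loop} is a smooth path $\Lambda$ in $\grpG$ that equals $I$ near both ends.
Along $P=k\Lambda$, the initial error $(\log\tilde A,\tilde V)=(x,b)$ changes the output, to first order, by
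\begin{equation}\label{eq:linout}
\tD h(P(t))\Big[\Big(x+\int_0^t\Ad_{P(s)}b\,\td s\Big)P(t)\Big].
\end{equation}

\begin{lemma}\label{lem:excite}
There are a loop $\Lambda:[0,\frac12]\to\grpG$ and finitely many times $t_i\in[0,\frac12]$ such that, for every $k\in\grpK$, the map $\mathcal{C}_k$ from $(x,b)$ to the values of \eqref{eq:linout} at the $t_i$ has kernel $\calZ$.
\end{lemma}

\begin{proof}
The kernel always contains $\calZ$.
Fix $k$, and choose a loop of any duration for which the space of $(x,b)$ annihilating \eqref{eq:linout} at all times has least dimension.
Appending another loop does not change this space.
Let $(x,b)$ belong to it and let $P',P''\in\grpG$.
Append a loop along which $P$ travels to $P'$, waits for an extra time $s$, and then visits $P''$.
At that visit \eqref{eq:linout} is affine in $s$, with slope $\tD h(P'')[(\Ad_{P'}b)P'']$.
The slope vanishes for all $P'$ and $P''$, so $b\in\fn$.
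The integral in \eqref{eq:linout} then lies in $\fh$, so $\tD h(P'')[xP'']=0$ for all $P''$ and $x\in\fh$.

By finite dimensionality, finitely many times give the same kernel $\calZ$.
The rank cannot drop locally, so this loop and these times work in a neighbourhood of $k$.
Cover $\grpK$ by finitely many such neighbourhoods and concatenate their loops.
For each $k$, one segment forces $b\in\fn$ and $x+\int\Ad_Pb\in\fh$, hence $(x,b)\in\calZ$.
Rescaling time to $[0,\frac12]$ only rescales $b$.
\end{proof}

Let $w$ be a drift-free word.
For each letter choose a smooth path $Q_a:[0,1]\to\grpG$ that equals $\Lambda$ on $[0,\frac12]$ and equals $\rho(a)$ near $1$.
Define the smooth bounded motion
\begin{equation}\label{eq:motion}
P(j+s)=k_jQ_{w_{j+1}}(s),\qquad k_j=\rho(w_1\cdots w_j),\quad 0\le s\le1 .
\end{equation}

\begin{lemma}\label{lem:flow}
Along \eqref{eq:motion}, the maps $b\mapsto\Psi_t(b)$ are Lipschitz on a fixed ball about $0$ in $\fn$, uniformly in $t\ge0$.
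\end{lemma}

\begin{proof}
For small $b\in\fn_\Cx$, let $X_a(s)$ solve $\dot X=X(Q_a^{-1}\dot Q_a+b)$ with $X(0)=I$.
Then $X_a(s)=Q_a(s)+O(|b|)$.
As $\fn$ is an ideal, \eqref{eq:Psi} gives $X_a(1)=\exp(e_a)\rho(a)$ with $e_a\in\fn_\Cx$ and $|e_a|\le C|b|$.
Now
\[
\Psi_{j+s}(b)=x_e(w_1\cdots w_j)X_{w_{j+1}}(s)P(j+s)^{-1},
\]
so \eqref{eq:driftfree} gives $|\Psi_t(b)-I|\le C|b|$ on a fixed complex ball.
Cauchy's estimate bounds the derivatives on half that ball.
\end{proof}

\subsection{Proposed observer}

Suppose that the sensors deliver $W+d$ and the samples $y(j+t_i)+n_{j,i}$, where $d$ and $n_j=(n_{j,i})_i$ are disturbances.
On each interval $[j,j+1)$ the observer integrates the model and records the residual,
\begin{subequations}\label{eq:observer}
\begin{equation}
\dot{\hat P}=\hat P\hat V,\qquad\dot{\hat V}=W+d,\qquad r_j=\big(h(\hat P(j+t_i))-y(j+t_i)-n_{j,i}\big)_i .
\end{equation}
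Use the error coordinates $\varepsilon=(\log\tilde A,\tilde V)$.
Let $F_j$ be the map that carries $\varepsilon$ across this interval when there is no disturbance or correction.
At time $j+1$ the observer applies
\begin{equation}
\hat P\leftarrow\exp(-\Delta_1)\hat P,\qquad\hat V\leftarrow\hat V-\Delta_2,\qquad(\Delta_1,\Delta_2)=\tD F_j(0)\,\mathcal{C}_{k_j}^\dagger r_j .
\end{equation}
\end{subequations}
The gain is scheduled from the planned motion.
The correction vanishes with the residual, so the internal model property holds.
With no output, \eqref{eq:observer} is plain dead reckoning.

\begin{theorem}\label{th:main}
Let $\grpG$ be a closed connected matrix Lie group, and let $h$ be a smooth output with hidden ideal $\fn$.
\begin{enumerate}
\item[(i)] If $\fn^\grpK\ne0$, and $\grpG$ is algebraic or $h$ is constant, then no observer is stable along any bounded motion.
\item[(ii)] If $\fn^\grpK=0$, then there are a smooth bounded motion and $c,C>0$ such that the observer \eqref{eq:observer} satisfies
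\[
\sup_{t\ge0}|\varepsilon(t)|\le C\Big(|\varepsilon(0)|+\int_0^\infty|d|\,\td t+\sum_j|n_j|\Big)
\]
whenever the bracket is at most $c$.
Without disturbances, the distance from $\varepsilon(t)$ to $\fh\times\fn$ also decays exponentially.
\item[(iii)] The motion in (ii) can be taken periodic if $\fn$ is solvable.
If $\fn$ is not solvable, then no observer is stable along any motion with periodic velocity.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:cone}, and the last claim is Lemma~\ref{lem:noperiodic}.
If $\fn^\grpK=0$, Lemmas~\ref{lem:word} and~\ref{lem:exists} give a drift-free word.
If $\fn$ is also solvable, the word of Lemma~\ref{lem:periodic} makes \eqref{eq:motion} periodic.
It remains to prove the estimate along \eqref{eq:motion}.

Let $\hat F_j$ be the undisturbed error map including the correction, and let $\pi$ be the orthogonal projector onto $\calZ^\perp$.
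The maps $F_j$ and $\hat F_j$ depend on $j$ only through $(k_j,w_{j+1})\in\grpK\times\calA$.
Since $\mathcal{C}_k$ has constant rank, $\mathcal{C}_k^\dagger$ is continuous in $k$.
Both maps therefore have uniform $C^2$ bounds near $0$.
Errors in $\calZ$ stay in $\calZ$ and give no residual, so $\hat F_j=F_j$ and $\pi\hat F_j=0$ on $\calZ$ near $0$.
Moreover,
\[
\tD\hat F_j(0)=\tD F_j(0)(I-\mathcal{C}_{k_j}^\dagger\mathcal{C}_{k_j})=\tD F_j(0)(I-\pi)
\]
has image in $\calZ$.
Thus $\pi\hat F_j$ vanishes on $\calZ$ and has zero derivative at $0$, which gives $|\pi\hat F_j(\varepsilon)|\le C|\varepsilon||\pi\varepsilon|$.

Write $\varepsilon(j)=z_j+\nu_j$ with $z_j\in\calZ$ and $\nu_j\in\calZ^\perp$, and put $d_j=\int_j^{j+1}|d|\,\td t+|n_j|$.
Disturbances change one step by $O(d_j)$.
While the errors stay in a small fixed ball,
\begin{equation}\label{eq:step}
|\nu_{j+1}|\le\tfrac12|\nu_j|+Cd_j,\qquad|z_{j+1}-F_j(z_j)|\le C(|\nu_j|+d_j).
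\end{equation}
On $\calZ$, the uncorrected flow from time $i$ to time $j$ is
\[
\mathcal{F}_{j,i}(x,b)=\big(\log(e^x\Psi_i(b)^{-1}\Psi_j(b)),\,b\big).
\]
These maps fix $0$, and by Lemma~\ref{lem:flow} they are Lipschitz near $0$, uniformly in $i$ and $j$.
The telescoping identity
\[
z_j=\mathcal{F}_{j,0}(z_0)+\sum_{i<j}\big(\mathcal{F}_{j,i+1}(z_{i+1})-\mathcal{F}_{j,i+1}(F_i(z_i))\big)
\]
and \eqref{eq:step} give $|\varepsilon(j)|\le C(|\varepsilon(0)|+\sum_{i<j}d_i)$.
For small $c$, induction on $j$ shows that the errors never leave the ball.
Gronwall's inequality extends the bound to non-integer times.
Without disturbances $|\nu_j|\le2^{-j}|\nu_0|$, and the flow between corrections preserves $\calZ$, which gives the exponential decay.
\end{proof}

\section{Large Errors and Weak Inputs}
\label{sec:weak}

Running \eqref{eq:motion} faster by a factor $\lambda$ replaces $\Psi_t(b)$ by $\Psi_{\lambda t}(b/\lambda)$.
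This handles large hidden velocity errors, but the acceleration grows with the square of their size.
We now show that no such growth is needed when there is no output and $\grpG$ has a compact Levi factor.

\subsection{Steering with a weak input}

The next lemma uses chirped adiabatic inversion, as analysed for quantum ensembles in \cite{Robin22,Liang25}, and the magnetic resonance practice of combining inversions to undo free precession.
Here the inversions compose to a Coxeter element, whose representatives have finite order whatever phases they carry.
It is essential that the ball does not depend on $\eta$.

\begin{lemma}\label{lem:chirp}
Let $\grpK$ be compact, connected and semisimple.
There is a closed ball $\mathcal{B}\subset\fk$ of positive radius with the following property.
For every $k\in\grpK$ and $\eta>0$ there are $T>0$ and $u\in C_c^\infty((0,T),\fk)$ with $|u|,|\dot u|\le\eta$ such that, for all $B\in\mathcal{B}$, the solution of
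\begin{equation}\label{eq:ensemble}
\dot X=X(B+u),\qquad X(0)=I,
\end{equation}
satisfies $|X(T)-k|\le\eta$.
\end{lemma}

\begin{proof}
Let $\ft$ be the Lie algebra of a maximal torus.
We take the roots to be real, so that $\ad_J$ has eigenvalue $i\beta(J)$ on the root space of $\beta$.
Choose $J_0$ in the open positive chamber so that the values of distinct positive roots at $J_0$ have irrational ratios.
The ball $\mathcal{B}$ will be a small ball about $J_0$.
On it, $B=\Ad_SJ$ with $S\in\grpK$ near $I$ and $J\in\ft$ near $J_0$, both smooth in $B$.
All estimates below are uniform in $B$.

\emph{Step 1: a chirp for each simple root.}
For a simple root $\alpha$, choose $E_1,E_2$ spanning its root plane and $E_3\in\ft$ with $\alpha(E_3)=1$, such that their brackets are those of the standard basis of $(\R^3,\times)$.
Then $\beta(E_3)\in\frac12\mathbb{Z}$ for every root $\beta$.
The subalgebra $\fl=\ker\alpha\oplus\operatorname{span}(E_1,E_2,E_3)$ has centre $\ker\alpha$.
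Let $g\in C_c^\infty(0,1)$ equal $1$ on $[\frac14,\frac34]$.
For small $\mu,\delta>0$, put $T=\delta^{-4}$, $\tau=\delta^4t$ and
\[
\omega(\tau)=\alpha(J_0)+\mu(2\tau-1),\qquad\varphi(t)=\int_0^t\omega\,\td t',\qquad u(t)=2\delta g(\tau)\cos\varphi(t)\,E_1 .
\]
Both $u$ and $\dot u$ are $O(\delta)$.
Writing $X=SY\exp(\varphi E_3)S^{-1}$ gives
\[
\dot Y=Y\big(J-\omega E_3+\delta g f(\varphi)\big),\qquad f(\varphi)=2\cos\varphi\,\Ad_{\exp(\varphi E_3)}\Ad_S^{-1}E_1 .
\]
The function $f$ is a trigonometric polynomial in $\varphi/2$, of degree at most some $m_0$ independent of $B$.
The mean of its $\fl$-component is the projection $E_B$ of $\Ad_S^{-1}E_1$ onto the root plane, which is close to $E_1$.

\emph{Step 2: removal of non-resonant terms.}
On $\fk$-valued trigonometric polynomials in $\varphi/2$, the operator $\mathcal{L}=\omega\partial_\varphi+\ad_{J-\omega E_3}$ has eigenvalues
\[
i\big(m\omega/2+\beta(J)-\omega\beta(E_3)\big),
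\]
where $m\in\mathbb{Z}$ and $\beta$ is a root or zero.
At $J=J_0$ and $\omega=\alpha(J_0)$, these vanish only for $m=0$ and $\beta\in\{0,\pm\alpha\}$, which correspond to the constants in $\fl$.
Fix $\mu$, and then $\mathcal{B}$, so small that the other eigenvalues with $|m|\le4m_0$ stay away from zero, that $E_B\neq0$, and that $|\alpha(J)-\alpha(J_0)|\le\mu/4$.
Do this for all simple roots.
These choices do not involve $\delta$.

A substitution $Y=Y'\exp(\delta^j\chi(\tau,\varphi))$ with $j\ge1$ leaves the terms of order below $\delta^j$ in $Y^{-1}\dot Y$ unchanged, and subtracts $\mathcal{L}\chi$ from the coefficient of $\delta^j$.
Its dependence on $\tau$ contributes only $O(\delta^5)$.
For $j=1,\dots,4$ in turn, choose $\chi$ to remove all of that coefficient except its constant part in $\fl$.
This is possible because the coefficient has degree at most $jm_0$.
Each $\chi$ vanishes near $\tau=0$ and $\tau=1$, so the endpoint values of $Y$ are unchanged.
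The result is
\[
\dot Y=Y\big(J-\omega E_3+\delta gE_B+\delta^2L(\tau)+O(\delta^5)\big),
\]
where $L(\tau)\in\fl$ is bounded in $C^2$ uniformly in $\delta$, and vanishes near both ends.
Since $\grpK$ consists of orthogonal matrices, dropping the remainder changes $Y(T)$ by $O(\delta^5T)=O(\delta)$.

\emph{Step 3: inversion.}
With the remainder dropped, $\Ad_Y$ fixes $\ker\alpha$, and $v=\Ad_Y^{-1}E_3$ is a unit vector of $\R^3$ satisfying
\[
\dot v=v\times\Omega,\qquad\Omega(\tau)=(\alpha(J)-\omega)E_3+\delta gE_B+O(\delta^2).
\]
Outside $[\frac14,\frac34]$ one has $|\alpha(J)-\omega|\ge\mu/4$, and inside one has $g=1$.
So $|\Omega|\ge c\delta$, while $\Omega$ is bounded in $C^2$.
Put $n=\Omega/|\Omega|$ and $\gamma=(n\times n')/|\Omega|$, with primes denoting derivatives in $\tau$.
Then $\Omega\times\gamma=-n'$ and $|\gamma'|\le C\delta^{-3}$, so
\[
\frac{\td}{\td t}\langle v,n+\delta^4\gamma\rangle=\delta^8\langle v,\gamma'\rangle=O(\delta^5).
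\]
At the two ends $\gamma=0$, $n(0)=E_3$ and $n(1)=-E_3$.
Hence $v(T)\to-E_3$ as $\delta\to0$.
By compactness, $S^{-1}X(T)S$ approaches the set of elements of $\grpK$ that act on $\ft$ as the reflection in $\ker\alpha$.

\emph{Step 4: reversal of the drift.}
Fix $\eta$, and let $\mathcal{S}\subset C(\mathcal{B},\grpK)$ be the uniform closure of the maps $B\mapsto X(T)$ produced by inputs as in the statement.
It is closed under products and contains $e^{sB}$ for $s>0$.
Let $X_\delta(B)$ result from applying the chirps of all simple roots in succession.
For each $s$, the element $S^{-1}e^{sB}X_\delta S$ approaches the set of representatives of a Coxeter element of the Weyl group.
A Coxeter element fixes no nonzero vector of $\ft$, so it fixes only a finite subgroup of the torus.
If its order is $l$, the $l$th power of any representative lies in that subgroup.
There is therefore $q\ge1$ with $(e^{sB}X_\delta)^q\to I$ uniformly, and
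\[
e^{-sB}=\lim_{\delta\to0}X_\delta(e^{sB}X_\delta)^{q-1}\in\mathcal{S}.
\]

Finally write $k=\exp x$, and take $\psi\in C_c^\infty(0,s)$ with $\psi\ge0$ and $\int\psi=1$.
The input $u=\psi x/m$ is admissible for large $m$, and
\[
\lim_{m\to\infty}\big(X(s)e^{-sB}\big)^m=\exp\Big(\int_0^s\psi(t)\Ad_{e^{tB}}x\,\td t\Big)\in\mathcal{S}.
\]
Letting $s\to0$ shows that the constant map $k$ belongs to $\mathcal{S}$.
\end{proof}

\subsection{Stability of all trajectories in a ball}

\begin{theorem}\label{th:weak}
Let $\grpG$ be a closed connected matrix Lie group with a compact Levi factor.
The following are equivalent.
\begin{enumerate}
\item[(a)] $\fg^\grpK=0$.
\item[(b)] For all $V_{\max},W_{\max}>0$ there are a smooth input with $|W(t)|\le W_{\max}$ and a constant $C$ with the following property.
Every solution of \eqref{eq:system} with $|V(0)|\le V_{\max}$ is a bounded motion, and any two such solutions $(P,V)$ and $(\hat P,\hat V)$ satisfy
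\[
\sup_{t\ge0}|\tilde A(t)-\tilde A(0)|\le C\,|\hat P(0)|\,|P(0)^{-1}|\,|\tilde V(0)| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If (b) holds, then dead reckoning is stable along a bounded motion, and Lemma~\ref{lem:cone} with $\fn=\fg$ gives (a).

Assume (a).
Then $\fg=[\fk,\fg]$ is perfect, so its radical $\fr=[\fg,\fr]$ consists of nilpotent matrices.
The compact Levi subgroup is then a maximal compact subgroup, and $\grpG=\exp(\fr)\rtimes\grpK$ with $\grpK$ semisimple.
Let $\sigma$ be a contracting substitution for $\fn=\fg$, with fixed word $w$.

We first show that errors in $\fr$ need not be small.
Split the lower central series of $\fr$ by $\grpK$-invariant complements, so that $\fr=\fr_1\oplus\dots\oplus\fr_m$, and put $\fr_0=\fk$.
For $0<s\le1$, let $\Theta_s$ act on $\fr_i$ as multiplication by $s^i$, and define $|x|_s=|\Theta_sx|$.
Since $[\fr_i,\fr_j]\subset\bigoplus_{l\ge i+j}\fr_l$, one has $|[x,x']|_s\le C|x|_s|x'|_s$ with $C$ independent of $s$.
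Since $\Theta_s$ commutes with $\algA$, the operator norm of a matrix over $\algA$ does not depend on $s$.
These are the only bounds used in the BCH estimate \eqref{eq:half}.
That estimate therefore holds for $|\cdot|_s$ with a radius $r$ independent of $s$.
For each fixed $s$, the rest of the proof of Lemma~\ref{lem:word} bounds $x_e(u)$ on the complex ball $|e|_s\le r$, uniformly over prefixes $u$ of $w$.
By Cauchy's estimate these maps are also uniformly Lipschitz on $|e|_s\le r/2$.

Let $J_0$ be the centre of the ball $\mathcal{B}$ of Lemma~\ref{lem:chirp}.
Choose $\lambda$ so large that the $\fk$-component of $\lambda J_0+b$ lies in $\lambda\mathcal{B}$ whenever $|b|\le V_{\max}$.
Rescaling time shows that Lemma~\ref{lem:chirp} also holds for $\lambda\mathcal{B}$.
For each letter $a$, apply it with $k=\rho(a)$ to obtain $u_a$ with $|\dot u_a|\le W_{\max}$.
The projection $\grpG\to\grpK$ is a homomorphism, so the solution of $\dot X=X(\lambda J_0+b+u_a)$ from $I$ ends at
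\[
\exp(p_a(b))\exp(q_a(b))\rho(a),\qquad p_a(b)\in\fr,\quad q_a(b)\in\fk .
\]
Here $p_a$ and $q_a$ are smooth on $|b|\le V_{\max}$, and we can make $q_a$ as small as we wish.
Having fixed the $u_a$, we can make $|p_a|_s$ as small as we wish by decreasing $s$.
The BCH formula then writes the endpoint as $x_{e(b)}(a)$, with $e(b)$ smooth and $|e(b)|_s\le r/2$.

Let $W$ begin with a smooth pulse of size at most $W_{\max}$ and integral $\lambda J_0$.
Let it continue with $\dot u_{w_1},\dot u_{w_2},\dots$, and let $X_t(b)$ be the configuration at time $t$ of the solution from $(I,b)$.
After the initial pulse, $X_t(b)$ is a product of three factors: the effect of that pulse, a prefix value $x_{e(b)}(w_1\cdots w_j)$, and the effect of part of one manoeuvre.
Each is bounded and Lipschitz on $|b|\le V_{\max}$, uniformly in $t$.
The inverse of $X_t(b)$ is also bounded, since a connected group with perfect Lie algebra has determinant one.
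The velocities are clearly bounded.
The estimate follows from
\[
\tilde A(t)=\hat P(0)X_t(\hat V(0))X_t(V(0))^{-1}P(0)^{-1}.\qedhere
\]
\end{proof}

\section{Examples}
\label{sec:examples}

The table applies Theorem~\ref{th:main} to some common models.
In particular, the planar hovercraft of \cite{Ng20} must drift when it has no output, but need not when it has a compass.
Theorem~\ref{th:weak} applies to the groups in the third row.

\begin{center}
\begin{tabular}{llll}
\hline
Group & Output & $\fn$ & Bounded motion with a stable observer\\
\hline
$\SO(2)$, $\SE(2)$, $\SL(2)$, $\mathbf{Sim}(3)$ & none & $\fg$ & none\\
$\SE(2)$, $\SE(3)$ & attitude & $\R^2$, $\R^3$ & periodic\\
$\SO(n)$, $\SE(n)$ for $n\ge3$; $\SE_2(3)$ & none & $\fg$ & aperiodic only\\
$\SL(n)$ for $n\ge3$ & none & $\fg$ & aperiodic only\\
$\mathbf{Sim}(3)$ & scale & $\mathfrak{se}(3)$ & aperiodic only\\
\hline
\end{tabular}
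\end{center}

For $\SO(3)$, $\SE(3)$ and $\SE_2(3)$ a contracting substitution can be written down on two letters.
In each case $\fg$ is a sum of copies of the standard representation of $\grpK=\SO(3)$, so it suffices to compute in $\R^3$.
Let $\phi=(1+\sqrt5)/2$, and take the icosahedron whose vertices are the cyclic permutations of $(0,\pm1,\pm\phi)$.
The unit vectors
\[
\xi_1=(0,0,1),\qquad\xi_2=\frac{(\phi^{-1},0,\phi)}{\sqrt3},\qquad\xi_3=\frac{(0,1,\phi)}{\sqrt{\phi+2}}
\]
point to an edge, a face and a vertex.
Let $\rho(\mathsf a)$ be the half turn about $\xi_1$.
Let $\rho(\mathsf b)$ be the third of a turn about $\xi_2$ that takes $(0,1,\phi)$ to $(0,-1,\phi)$.
Then $\rho(\mathsf{ab})$ has order five and axis $\xi_3$, and the two rotations generate the icosahedral group.
The functionals
\[
\theta_1=\langle\xi_1,D_{\mathsf a}e\rangle,\qquad\theta_2=\langle\xi_2,D_{\mathsf b}e\rangle,\qquad\theta_3=\langle\xi_3,D_{\mathsf{ab}}e\rangle
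\]
are independent and vanish on $\im\partial$, so they are coordinates on $\R^6/\im\partial$.
The relators $\mathsf a^2$, $\mathsf b^3$ and $(\mathsf{ab})^5$ have first order errors $2\theta_1\xi_1$, $3\theta_2\xi_2$ and $5\theta_3\xi_3$.

As in \cite{Viola03}, take an Eulerian circuit of the directed Cayley graph, starting at the identity.
This is a relator of 120 letters with zero first order error, because the 60 rotations sum to zero.
Inserting a relator where the circuit visits a rotation adds the error of that relator, turned by that rotation.
The three errors above can thus be pointed along any edge, face and vertex direction, respectively.
Form $\ell$ by inserting $\mathsf a^2$ along $(\phi^{-1},\phi,-1)$, and $(\mathsf{ab})^5$ along each of $(0,-1,-\phi)$, $(0,-1,\phi)$ and $(1,\phi,0)$.
Form $\ell'$ from a fresh circuit by inserting $\mathsf b^3$ along $(1,1,-1)$.
Then
\[
D_\ell e=\theta_1(\phi^{-1},\phi,-1)+\frac{5\theta_3}{\sqrt{\phi+2}}(1,\phi-2,0),\qquad D_{\ell'}e=\sqrt3\,\theta_2(1,1,-1).
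\]
Put $\sigma(\mathsf a)=\ell\mathsf a$ and $\sigma(\mathsf b)=\mathsf b\ell'$, of lengths 153 and 124.
The induced map on the quotient is
\begin{align*}
\theta_1'&=\theta_1+\langle\xi_1,D_\ell e\rangle=0,\\
\theta_2'&=\theta_2+\langle\xi_2,D_{\ell'}e\rangle=0,\\
\theta_3'&=\theta_3+\langle\xi_3,D_\ell e+D_{\ell'}e\rangle=(2\sqrt5-4)\theta_3+c_1\theta_1+c_2\theta_2,
\end{align*}
for constants $c_1$, $c_2$.
Its spectral radius is $2\sqrt5-4<1/2$, so $\sigma$ is contracting, with $a_0=\mathsf b$.

\section{Conclusions}
\label{sec:conclusion}

For second order kinematics on an algebraic matrix Lie group, the hidden ideal decides whether an observer must drift along bounded motions.
Its $\grpK$-fixed vectors are the only obstruction to local stability, and its solvability decides whether a periodic motion suffices.
For dead reckoning on groups with a compact Levi factor, the same criterion gives stability on any given ball of initial velocities under an arbitrarily weak input.
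The motions are designed in advance, the disturbances in Theorem~\ref{th:main} must be summable, and the constant in Theorem~\ref{th:weak} depends on the two bounds and has not been estimated.
We do not know whether one bounded input can make the trajectories from all initial velocities stable.

\appendix
\section*{APPENDIX}
\setcounter{section}{1}
\setcounter{theorem}{0}

The first lemma collects standard structure theory \cite{Onishchik90}.
Its first part combines the Levi decomposition of an algebraic group with the Iwasawa decomposition of the reductive factor.

\begin{lemma}\label{lem:TK}
If $\grpG$ is algebraic, then $\grpG=\mathbf{T}\grpK$ for a connected subgroup $\mathbf{T}$ whose adjoint action on $\fg$ is triangular in some real basis.
If $\fg=[\fg,\fg]$, then $\grpG$ is algebraic.
For any matrix Lie algebra $\fg$ with radical $\fr$, the ideal $[\fg,\fr]$ consists of nilpotent matrices.
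\end{lemma}

\begin{lemma}\label{lem:rigid}
Every compact simply connected simple Lie group $\grpK_1$ has a finitely generated dense subgroup $\Gamma$ with $H^1(\Gamma,M)=0$ for every finite dimensional real representation $M$.
\end{lemma}

\begin{proof}
Take a totally real cubic field.
By \cite{Borel78}, there is a simply connected absolutely almost simple group over this field whose real points are $\grpK_1$ at one place and the split form at the other two.
Its group $\Gamma$ of integer points is an irreducible cocompact lattice in the product of the two split forms \cite{Borel62}, and so is finitely generated.
It is Zariski dense by Borel's density theorem, and hence dense in $\grpK_1$.
Margulis' theorem \cite{Margulis91}, as stated in \cite[Theorem~1]{Starkov02}, says that $H^1$ vanishes in every finite dimensional real representation for an irreducible lattice in a connected semisimple Lie group with finite centre, no compact factors and real rank at least two.
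\end{proof}

\begin{lemma}[Special case of \cite{Seymour84}]\label{lem:averaging}
For every continuous map from a compact connected Lie group to $\R^n$, there is a nonempty finite subset of the group over which the average of the map equals its Haar mean.
\end{lemma}

\end{document}
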